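# Faster and Still Furious Symmetric Learning in Zero-Sum Games: Draws, Odd Cycles, and Logarithmic Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks when Fictitious Play and Gradient Descent with a constant stepsize can have regret far *below* $\sqrt T$ under symmetric learning in zero-sum games. Call a symmetric game *drawn* if the pure strategies used in its equilibria all tie against one another. We prove that in every drawn game both algorithms have regret $O(\log^d T)$, for every initialization, tiebreaking rule, and stepsize. Here $d$ measures how deeply the dominance cycles of the game are nested. In contrast, if a game has an interior or a unique equilibrium, then Gradient Descent has regret $\Omega(\sqrt T)$ unless it lands exactly on an equilibrium. It follows that a dominance digraph has polylogarithmic regret on all subgames, for almost all weights, if and only if it has no odd directed cycle. For weighted $n$-dimensional Rock-Paper-Scissors, the generic regret of Fictitious Play is $\Theta(\sqrt T)$ when $n$ is odd and $\Theta(\log T)$ when $n$ is even. We also obtain $O(\sqrt T)$ regret on these games for Gradient Descent with *any* constant stepsize, answering a question of Lazarsfeld, Piliouras, Sim, and Wibisono.

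## 1 Introduction

Fictitious Play (FP) and Gradient Descent (GD) with a constant stepsize can both be forced into linear regret by an adversary. In self-play on a zero-sum game they can do much better. Robinson (1951) proved that FP, introduced by Brown (1951), always has sublinear regret there, and Karlin conjectured the bound $O(\sqrt T)$.

That bound fails in general. Daskalakis and Pan (2014) refuted it using adversarial tiebreaking, and Wang (2025) found a symmetric game with regret $\Theta(T^{2/3})$ and no ties after the first step. Abernethy, Lazarsfeld, and Wibisono (2026) extended this to $\Theta(T^{1-1/k})$ for every $k\ge2$. They ask which structural properties of a game guarantee Karlin's rate.

The positive results concern particular families. Regret $O(\sqrt T)$ holds for GD on $2\times2$ games (Bailey and Piliouras, 2019) and for FP with lexicographic tiebreaking on diagonal games (Abernethy, Lai, and Wibisono, 2021). The work closest to ours is Lazarsfeld, Piliouras, Sim, and Wibisono (2025), henceforth LPSW. They prove the same bound on weighted $n$-dimensional Rock-Paper-Scissors (RPS), for FP and for GD with a sufficiently large stepsize. Smaller regret is usually obtained by changing the algorithm, for example through optimism (Syrgkanis et al., 2015).

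These results suggest that $\sqrt T$ is the price of cycling, since the players overshoot each time they switch strategies. *Is it? In which symmetric games do the unmodified algorithms beat $\sqrt T$, and by how much?*

**Our Contributions.** Cycling can be exponentially cheaper than $\sqrt T$, even within the RPS family. Under symmetric learning we prove the following.

- (Theorems 6 and 7) In every drawn game of depth $d$, FP and GD have regret $O(\log^dT)$. The bound allows warm starts, and in that form its exponent is optimal for every $d$.
- (Theorem 8) In every drawn game, GD with a small constant stepsize has bounded regret and converges in the last iterate.
- (Theorem 10) In every game with an interior or a unique equilibrium, GD has regret $\Omega(\sqrt T)$ unless it reaches an equilibrium in finite time. For rational payoffs, the same holds for FP from almost every initialization.
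- (Theorem 11) The worst regret of GD over the subgames of a game is either polylogarithmic or $\Omega(\sqrt T)$. For generic weights, the second case requires an odd dominance cycle.
- (Theorem 12) On every RPS matrix we determine the order of the regret of FP from almost every initialization, and we remove the stepsize restriction of LPSW for GD.

Our upper bounds use Robinson's induction over subgames, but charge the growth of regret to the play of *non-equilibrium strategies* instead of to elapsed time. Our lower bound for GD rests on the fact that its iterates cannot travel far in small steps. By comparison, the $\Omega(\sqrt T)$ bound of Bailey and Piliouras (2019) tracks the iterates exactly in a single game. Appendix A credits further related ideas.

## 2 Preliminaries

Let $\Delta_n$ be the probability simplex on $[n]$. For $S\subseteq[n]$, write $x(S)=\sum_{i\in S}x_i$. Unmarked norms are Euclidean. Asymptotic notation hides constants depending on the game and the stepsize, and in lower bounds also on the initialization.

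### 2.1 Symmetric Learning in Zero-Sum Games

Fix $A=-A^\top\in\mathbb R^{n\times n}$ and $a>0$ with $|A_{ij}|\le a$ for all $i,j$. Both players start from $x^0\in\Delta_n$ and make the same updates. The dual iterates are
$$y^1=Ax^0,\qquad y^{t+1}=y^t+Ax^t .$$
For $t\ge1$, the primal iterate $x^t$ attains the maximum in the *energy*
$$h(y^t)=\max_{x\in\Delta_n}\ \langle x,y^t\rangle-\phi(x)/\eta ,$$
where $\eta>0$ is a constant stepsize. We consider three choices.

- For FP, $\phi=0$ and $x^t$ is a maximizing vertex, chosen by an arbitrary tiebreaking rule.
- For GD, $\phi(x)=\frac12\|x\|^2$. Then $x^t=\nabla h(y^t)$ is the projection of $\eta y^t$ onto $\Delta_n$, so $x_i^t=(\eta y_i^t-\lambda^t)_+$ for a scalar $\lambda^t$.
- For Multiplicative Weights (MWU), $\phi(x)=\sum_ix_i\ln x_i$.

With $\Psi(y)=\max_iy_i$, the total regret is $\mathrm{Reg}(T)=2\Psi(y^{T+1})$. The duality gap of the time-averaged strategies is $\mathrm{Reg}(T)/(T+1)$. A *warm start* replaces $y^1$ by an arbitrary vector.

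### 2.2 Drawn Games and Dominance Digraphs

A Nash equilibrium (NE) is a point $x\in\Delta_n$ with $Ax\le0$. By a theorem of Tucker (1956), there is an NE $p$ with $p_i-(Ap)_i>0$ for every $i$. We fix such a $p$ and let $R$ be its support. Then $(Ap)_i=0$ on $R$ and $(Ap)_i<0$ off $R$. Hence there is $\kappa>0$ with
$$\langle p,Ax\rangle\ \ge\ \kappa\,x([n]\setminus R)\qquad\text{for all }x\ge0. \tag{1}$$
By (1), every NE $x$ is supported in $R$ and has $(Ax)_i=0$ on $R$.

A *subgame* is a principal submatrix $A_S$.

**Definition 1.** The game $A$ is *drawn* if $A_R=0$.

We say that $i$ *beats* $j$ if $A_{ij}>0$. The *dominance digraph* then has an arc $j\to i$ of weight $A_{ij}$. The *depth* of $A$ is the largest $d$ for which there are sets $S_1\subsetneq\dots\subsetneq S_d$, each inducing a strongly connected subgraph with more than one vertex. Acyclic games have depth $0$, and all others have depth between $1$ and $n-2$.

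### 2.3 Balanced and Unbalanced RPS Matrices

For $n\ge3$, the RPS matrix with weights $a_1,\dots,a_n>0$ is defined by $(Ax)_i=a_{i-1}x_{i-1}-a_ix_{i+1}$, with indices modulo $n$. Its digraph is a single cycle, so it has depth $1$ and no pure NE. We call it *balanced* if $n$ is odd, or if $n$ is even and $a_1a_3\cdots a_{n-1}=a_2a_4\cdots a_n$.

**Proposition 2.** A balanced RPS matrix has an interior NE. An unbalanced one has no interior NE and is drawn.

The proof is in Appendix E. This corrects the statement in Section 2.3 of LPSW that every RPS matrix has an interior NE. For the weights $(2,1,2,1)$, the equation $Ax=0$ forces both $x_3=2x_1$ and $x_1=2x_3$. The $O(\sqrt T)$ bounds of LPSW remain true, as Theorem 12 shows.

## 3 A Common View of Leader-Based Algorithms

### 3.1 Runs

Our polylogarithmic and square-root upper bounds use only the fact that the algorithms play strategies whose scores are near the record.

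**Definition 3.** A *$\delta$-run* of $A$ of length $T$ consists of $y^0,\dots,y^T\in\mathbb R^n$ and $x^0,\dots,x^{T-1}\in\mathbb R^n_{\ge0}$ with $\|x^t\|_1\le1$, such that
$$y^{t+1}\le y^t+Ax^t\qquad\text{and}\qquad x_i^t>0\ \Rightarrow\ y_i^t\ge M^t-\delta,$$
where $M^t=\max_{s\le t}\Psi(y^s)$. Strategy $i$ is *played* at time $t$ if $x^t_i>0$. The *gain* of the run is $M^T-M^0$.

We shift time indices freely. The update is an inequality so that we can discard strategies whose play only lowers the remaining scores.

**Proposition 4.** Fix $T\ge2$ and any $y^1$, and consider times $1,\dots,T+1$. The iterates of FP form a $0$-run, and those of GD form a $(2/\eta)$-run. For MWU there is a $\delta$-run $(\tilde x,\tilde y)$ with $\delta=a+\ln(n^2T)/\eta$ such that $\tilde y^1=y^1$, $\tilde x^t\le x^t$, and $\|\tilde y^t-y^t\|_\infty\le a$.

### 3.2 Charging the Gain to a Vertex Cover

A set $C\subseteq[n]$ is a *vertex cover* if $A_{ij}=0$ whenever $i,j\notin C$. The following lemma holds in every symmetric zero-sum game.

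**Lemma 5.** Let $A$ have depth $d$, let $C$ be a vertex cover, and let $\varepsilon>0$. There is $K=K(A,\varepsilon)$ such that, for all $T\ge2$, every $\delta$-run of length at most $T$ has gain at most
$$\varepsilon\sum_t x^t(C)+K(1+\delta)\log^dT .$$

**Proof Sketch.** Cut the run into *laps*, which are minimal intervals in which every strategy is played. Apart from its last step, a lap takes place in a proper subgame, where induction applies. It remains to count the laps.

An equilibrium of the *reversed* game $-A$ shows that some strategy always trails the record by at least the gain so far. Laps are therefore long. Either a lap puts substantial mass on $C$, or it multiplies a weighted average of the score deficits by a constant greater than one. Only $O(\log T)$ laps of the second kind can occur in a row.

Proposition 4 and Lemma 5 are proved in Appendix B.

## 4 Analysis of Drawn Games

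### 4.1 Polylogarithmic Regret

In a drawn game, the non-equilibrium strategies form a vertex cover. By (1), their total mass is at most a constant times the regret. The first term of Lemma 5 can therefore be absorbed.

**Theorem 6.** Let $A$ be a drawn game of depth $d$. From every $x^0$, FP with any tiebreaking rule and GD with any $\eta>0$ satisfy
$$\mathrm{Reg}(T)=O(\log^dT).$$
More generally, every warm start satisfies $\Psi(y^{T+1})\le3\|y^1\|_\infty+O(\log^dT)$, uniformly in $y^1$. The same bounds hold for MWU with $d+1$ in place of $d$.

*Proof.* Let $C=[n]\setminus R$ and $m=\sum_{t=1}^Tx^t(C)$. Let $G$ be the gain of the run from Proposition 4, so that $\Psi(y^{T+1})\le\|y^1\|_\infty+G+a$. By (1),
$$\kappa m\le\langle p,y^{T+1}-y^1\rangle\le G+2\|y^1\|_\infty+a .$$
Lemma 5 with $\varepsilon=\kappa/2$ gives
$$G\le \tfrac12G+\|y^1\|_\infty+\tfrac a2+K(1+\delta)\log^dT.$$
Hence $\Psi(y^{T+1})\le3\|y^1\|_\infty+2a+2K(1+\delta)\log^dT$. ∎

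The theorem makes no assumption on the subgames of $A$. They may include any of the known counterexamples to Karlin's conjecture that are symmetric.

### 4.2 Every Power of the Logarithm Is Needed

**Theorem 7.** For every $d\ge1$ there is a drawn game of depth $d$, with $3d+1$ strategies, that has the following property. For every large $T$ there are a warm start with $\|y^1\|_\infty=O(\log^{d-1}T)$ and a tiebreaking rule for which FP has $\Psi(y^{T+1})=\Omega(\log^dT)$.

The game consists of $d$ unbalanced four-cycles glued at one strategy, on which FP executes $d$ nested loops (Appendix C.1). The warm start depends on $T$. For $d=1$, Theorem 12 gives the matching lower bound from fixed initializations and without ties.

### 4.3 Gradient Descent with Smaller Stepsizes

**Theorem 8.** Let $A$ be drawn and let $\eta<\kappa/(2na^2)$. From every $x^0$, GD has bounded regret and $x^t$ converges to an NE.

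Since $A_R=0$, the energy increment equals a telescoping term plus $O(\eta)$ times the mass outside $R$. For small $\eta$, this is again absorbed using (1). The proof is in Appendix C.2.

## 5 Lower Bounds and the Role of Odd Cycles

### 5.1 Square-Root Regret from Mixed Equilibria

A GD step of size $\sigma$ is only guaranteed to add order $\sigma^2$ to the energy. A trajectory might therefore hope to avoid regret by moving slowly. The next lemma rules this out, however long the time interval is.

**Lemma 9.** For every $A$ and $\eta$ there is $K$ such that, from any warm start and for all $2\le s\le t$, GD satisfies
$$\|x^t-x^s\|\le K\max_{s-1\le u\le t}\|x^{u+1}-x^u\| .$$

**Theorem 10.** Suppose that $A$ has an interior NE or a unique NE.

(a) For GD with any $\eta>0$ and any $x^0$, either $x^t$ is an NE for all large $t$, or $\mathrm{Reg}(T)=\Omega(\sqrt T)$.

(b) If $A\ne0$ has an interior NE, then the second alternative holds whenever $x^1$ is not an NE. The set of such $x^0$ is open and nonempty.

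(c) If $A$ is rational, then the dichotomy in (a) holds for FP from almost every $x^0$, under any tiebreaking rule.

**Proof Sketch.** An interior NE confines the dual iterates of energy $H$ to a ball of radius $O(H)$. The primal iterate must therefore move by a constant within every $O(H)$ steps. By Lemma 9, one of these steps has constant size, and it adds constant energy. Thus $T=O(H^2)$. The full proofs are in Appendix D.

### 5.2 A Gap Between Polylogarithmic and Square-Root Regret

An *oriented graph* is a digraph without loops or two-cycles. Each assignment of positive weights to its arcs defines a symmetric zero-sum game.

**Theorem 11.** Fix $\eta>0$. Every symmetric zero-sum game satisfies exactly one of the following.

(i) FP, GD, and MWU have polylogarithmic regret on every subgame, from every initialization.

(ii) On some subgame, GD has regret $\Omega(\sqrt T)$ from a nonempty open set of initializations.

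Case (i) holds if and only if every subgame is drawn. If an oriented graph has no odd directed cycle, then (i) holds for almost every weighting. If it has one, then (ii) holds for a nonempty open set of weightings.

Passing to subgames is necessary, since adding one dominant strategy hides any cycle. The proof is in Appendix E.

### 5.3 The Regret on High-Dimensional RPS

**Theorem 12.** The following bounds hold on every RPS matrix. The upper bounds hold for every initialization, tiebreaking rule, and constant stepsize.

| | Balanced | Unbalanced |
|---|---|---|
| FP | $O(\sqrt T)$, tight for almost every $x^0$ | $O(\log T)$, tight for almost every $x^0$ |
| GD | $O(\sqrt T)$, tight unless $x^1$ is an NE | $O(\log T)$, and $O(1)$ for small $\eta$ |
| MWU | $O(\sqrt{T\log T})$ | $O(\log^2T)$ |

From almost every initialization, FP visits the vertices in the same cyclic order forever in both columns. The difference lies in the duration of a revolution. It grows linearly with the number of revolutions in the balanced case and exponentially in the unbalanced case. The proof is in Appendix F.

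## 6 Discussion and Future Work

Dominance cycles alone do not force polynomial regret in symmetric learning. Polynomial regret requires that one equilibrium strategy beat another. This gives a structural condition, checkable by linear programming, under which FP improves exponentially on Karlin's regret bound.

Several questions remain. We do not know whether regret $\log^dT$, for $d\ge2$, occurs in a drawn game from a fixed initialization. Our lower bound for FP covers rational games and all balanced RPS matrices, but not arbitrary real matrices. Finally, Theorem 11 concerns the worst subgame and initialization, so it leaves open whether individual trajectories can have intermediate growth.

## Appendix A. Additional Related Work

**Parity and equilibria.** The effect of parity on the existence of interior equilibria is well known for antisymmetric Lotka–Volterra systems (Knebel et al., 2013; Geiger et al., 2018), and we do not claim the balance condition as new. In a drawn game, $R$ is a kernel of the dominance digraph. Richardson (1953) proved that digraphs without odd directed cycles have kernels.

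**Dynamics.** Monotone quantities built from equilibria of $A$ and $-A$ appear in the study of replicator dynamics by Akin and Losert (1984). Comparing energy growth with phase lengths is the method of Bailey and Piliouras (2019), Abernethy et al. (2021), and LPSW. Nested loops with resets drive the polynomial lower bounds cited in Section 1, and Theorem 7 is a logarithmic counterpart. Moon (2026) studies FP in games with a continuum of equilibria and shows that its time averages can fail to converge to a point.

## Appendix B. Bounds on the Gain of a Run

### B.1 Proof of Proposition 4

Using $x^t$ as a candidate in $h(y^{t+1})$, together with $\langle x^t,Ax^t\rangle=0$, gives $h(y^{t+1})\ge h(y^t)$. Also $\Psi-\max\phi/\eta\le h\le\Psi-\min\phi/\eta$. Hence
$$M^t\le\Psi(y^t)+(\max\phi-\min\phi)/\eta.$$
This settles FP. For GD we have $\lambda^t\ge\eta\Psi(y^t)-1$, so every played strategy has $y_i^t\ge\Psi(y^t)-1/\eta\ge M^t-2/\eta$.

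For MWU, obtain $\tilde x^t$ from $x^t$ by zeroing the coordinates with $y^t_i<\Psi(y^t)-\ln(nT)/\eta$. These have total mass at most $1/T$. Set $\tilde y^t=y^t-(t-1)(a/T)\mathbf 1$. Then $\tilde y^{t+1}\le\tilde y^t+A\tilde x^t$ and $y^t-a\mathbf 1\le\tilde y^t\le y^t$. Since $\max\phi-\min\phi=\ln n$, the stated $\delta$ suffices. ∎

### B.2 Restricting a Run

Every run satisfies $M^{t+1}\le M^t+a$. We record four facts about a $\delta$-run with gain $G$.

**(F1)** Any time window $[s,t]$ is a $\delta$-run, and its gain is at least $M^t-M^s$.

Indeed, the window's own record $N^u$ satisfies $N^u\le M^u$ and $M^t=\max\{M^s,N^t\}$.

**(F2)** If only strategies in $U$ are played, then the coordinates in $U$ form a $\delta$-run of $A_U$. Its gain $G_U$ satisfies $G\le G_U+\delta+a$.

Indeed, let $M_U^t\le M^t$ be the restricted record. The full record can increase only when $x^t\neq0$, and then $M^{t+1}\le M^t+a\le M_U^t+\delta+a$.

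**(F3)** Suppose $[n]=U\sqcup W$ and no strategy in $U$ beats one in $W$. Then $G\le G_U+G_W+2(\delta+a)$. Here $G_U$ is the gain of the restriction to $U$, and $G_W$ is the gain of the restriction to $W$ after the last play of $U$. Both restrictions are $\delta$-runs.

Indeed, plays of $W$ do not raise scores in $U$, so the first restriction is a run. If $U$ is last played at time $s$, then $M^{s+1}\le M_U^s+\delta+a\le M^0+G_U+\delta+a$. Apply (F1) and (F2) to the remaining times, or to the whole run if $U$ is never played.

**(F4)** If $A$ is acyclic, then $G\le2(n-1)(\delta+a)$.

This follows from (F3) by induction, since a run with one strategy has gain zero.

### B.3 Laps Are Long

Fix $\Gamma>0$ with $\Gamma\ge2\delta$. Suppose the gain reaches $\Gamma$, and let $t_0$ be the first time with $M^{t_0}-M^0\ge\Gamma$. Then $M^{t_0}-M^0\le\Gamma+a$. Starting at $t_0$, repeatedly cut off a shortest interval of steps in which every strategy is played. These intervals are the *laps*. The remaining steps omit some strategy.

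Define the deficits $g^t=M^t\mathbf 1-y^t\ge0$. They satisfy
$$g^{t+1}\ge g^t+(M^{t+1}-M^t)\mathbf 1-Ax^t. \tag{2}$$
Consider a lap starting at time $s$. Let $\mu$ be the sum of $\|x^t\|_1$ over the lap, and $\mu_C$ the sum of $x^t(C)$, where $C$ is a vertex cover. Each deficit is at most $\delta$ at some time in the lap, so (2) gives
$$g_i^s\le\delta+a\mu\quad\text{for all } i,\qquad g_i^s\le\delta+a\mu_C\quad\text{for } i\notin C. \tag{3}$$

Let $q\in\Delta_n$ satisfy $Aq\ge0$. Any NE of $-A$ will do. Then $\langle q,Ax^t\rangle\le0$, and summing (2) gives $\langle q,g^s\rangle\ge M^s-M^0\ge\Gamma$. By (3), every lap has
$$\mu\ge\frac{\Gamma}{2a},\qquad\text{and also}\quad \mu_C\ge\frac{\Gamma}{2a}\ \text{ if } q(C)=0. \tag{4}$$

### B.4 Proof of Lemma 5

Write $\ell=\log_2T\ge1$ and $m=\sum_tx^t(C)$. We use induction on $n$, simultaneously for all $\varepsilon$. The case $n=1$ is trivial. If the digraph is not strongly connected, it has a nontrivial partition as in (F3). Both parts have depth at most $d$, and the claim follows by induction.

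Now assume the digraph is strongly connected. Every proper subgame then has depth at most $d-1$. Apply (F1), (F2), and the induction hypothesis with $\varepsilon/2$ to a lap without its last step. This shows that the record increases over a lap by at most
$$\tfrac\varepsilon2\mu_C+b,\qquad b=K'(1+\delta)\ell^{d-1},$$
for some $K'=K'(A,\varepsilon)\ge1$. The same bound holds for the steps remaining after the last lap.

Let $\Gamma\ge2(1+\delta)$ be a threshold to be chosen, and let $L$ be the number of laps. Whether or not the gain reaches $\Gamma$,
$$G\le\Gamma+a+\tfrac\varepsilon2m+(L+1)b. \tag{5}$$
We claim that, for some $K_1$ depending only on $A$,
$$L+1\le K_1\ell\,(1+m/\Gamma). \tag{6}$$

*Case 1: some $q\in\Delta_n$ has $Aq\ge0$ and $q(C)=0$.* Then (4) gives $L\le2am/\Gamma$.

*Case 2: there is no such $q$.* By the minimax theorem, there are $w\in\Delta_n$ and $c\in(0,a]$ with $\langle w,Ae_i\rangle\le-c$ for all $i\notin C$. (If $C=[n]$, take any $w$ and $c=a$.) Call a lap *heavy* if $\mu_C\ge c\mu/(4a)$, and *light* otherwise. By (4), there are at most $8a^2m/(c\Gamma)$ heavy laps.

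Let $\Phi^t=\langle w,g^t\rangle\ge0$. At the start of any lap, (3) and (4) give
$$\Phi\le\delta+a\mu\le2a\mu\le2aT.$$
By (2), over a light lap $\Phi$ increases by at least
$$c(\mu-\mu_C)-a\mu_C\ \ge\ c\mu-2a\mu_C\ \ge\ c\mu/2.$$
So a light lap ends with $\Phi\ge c/(4a)$, and it multiplies $\Phi$ by at least $1+c/(4a)$. Since every lap starts with $\Phi\le2aT$, at most $O(\ell)$ light laps occur consecutively. This proves (6).

Finally, choose $\Gamma=\max\{2,\,2K_1/\varepsilon\}\,b\ell$. Then (5) and (6) give
$$G\le\varepsilon m+\Gamma+a+K_1b\ell=\varepsilon m+O\big((1+\delta)\ell^d\big).\qquad∎$$

## Appendix C. Further Proofs for Drawn Games

### C.1 Proof of Theorem 7

**The game.** The strategies are a hub $o$ and triples $u_j,v_j,w_j$ for $j\in[d]$. The positive entries of $A$ are
$$A_{u_j,o}=2,\qquad A_{v_j,u_j}=1,\qquad A_{w_j,v_j}=2,\qquad A_{o,w_j}=1 .$$
Let $p$ be uniform on the strategies $u_j$ and $w_j$. Then $Ap$ vanishes on these strategies and is negative elsewhere. They all tie, so the game is drawn. The strongly connected sets with more than one vertex are the unions of the $d$ four-cycles, so the depth is $d$.

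**The trajectory.** Fix an integer $k\ge2$ and put $N_j=k^{j-1}$. Give $u_j$ the initial score $-N_j$, and give every other strategy score $0$. Write $g(i)=\Psi(y)-y_i$. FP may play any strategy with $g(i)=0$.

We proceed in stages $s=1,\dots,k^d$. Cycle $j$ is *due* at stage $s$ if $N_j$ divides $s$. With $r_j=(s-1)\bmod N_j$, stage $s$ begins with integer deficits satisfying
$$g(o)=0,\qquad g(u_j)=N_j-r_j,\qquad g(w_j)=2r_j. \tag{7}$$
A stage has three parts.

1. Play $o$ once. Since $g(u_1)=1$ and all $g(u_j)\ge1$, this raises $\Psi$ by exactly $1$. Each $g(u_j)$ falls by $1$ and each $g(w_j)$ rises by $2$. The deficits $g(o)$ and $g(v_j)$ rise by $1$. Every due cycle now has $g(u_j)=0$ and $g(w_j)=2N_j$.
2. For each due $j$, play $u_j$ until $g(v_j)=0$. This adds twice the former value of $g(v_j)$ to $g(o)$. Then play $v_j$ exactly $N_j$ times, which gives $g(u_j)=N_j$ and $g(w_j)=0$.
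3. For the largest due $j$, play $w_j$ until $g(o)=0$. This sets $g(v_j)$ to twice the former value of $g(o)$.

Every play is a best response, parts 2 and 3 leave $\Psi$ unchanged, and (7) holds at the next stage. After the last stage, $\Psi=k^d$.

**The duration.** Each stage adds $d+1$ units to the deficits of $o,v_1,\dots,v_d$. Follow the contribution of one unit. When it sits at $v_j$, it moves only in stages where $j$ is due. It is then multiplied by $4$ and placed at $v_{j'}$, where $j'\ge j$ is the largest due index. A unit created at $o$ is doubled and placed there at once.

For $j<d$, any $k$ successive stages at which $j$ is due include one at which $j+1$ is due. Cycle $d$ is due $k$ times in total. Each contribution therefore moves at most $dk+1$ times, and the sum of these deficits never exceeds $(d+1)k^d4^{dk+1}$.

The whole trajectory thus has at most $e^{Kk}$ steps, for some $K=K(d)$. Take $k=\lfloor(\ln T)/K\rfloor$ and continue FP arbitrarily until time $T+1$. Since $\Psi$ never decreases and $\|y^1\|_\infty=k^{d-1}$, the theorem follows. ∎

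### C.2 Proof of Theorem 8

Let $C=[n]\setminus R$, let $P$ be the coordinate projection onto $C$, and let $V(x)=\langle Px,Ax\rangle$. Then $|V|\le a$ on $\Delta_n$. Put $z=x^{t+1}-x^t$. Projection onto the simplex is nonexpansive, so $\|z\|_1\le n\eta a$.

By convexity, $h(y^{t+1})-h(y^t)\le\langle x^{t+1},Ax^t\rangle=\langle z,Ax^t\rangle$. Since $A_R=0$,
$$\langle z,Ax^t\rangle=V(x^{t+1})-V(x^t)-\langle Px^{t+1},Az\rangle+\langle(I-P)z,APx^t\rangle .$$
The last two terms total at most $n\eta a^2\,(x^{t+1}(C)+x^t(C))$. Let $m=\sum_{t=1}^Tx^t(C)$. Summing over $t$ and using (1),
$$\kappa m\le\Psi(y^{T+1})\le h(y^{T+1})+\frac1{2\eta}\le 2n\eta a^2m+O(1).$$
As $2n\eta a^2<\kappa$, both $m$ and the regret are bounded.

Scores in $R$ change only through plays of $C$, so they converge. Moreover $x^t(C)\to0$, so $\sum_{i\in R}(\eta y_i^t-\lambda^t)_+\to1$. This forces $\lambda^t$ to converge, and hence $x^t$ converges. Its limit is also the limit of the time averages, which is an NE because the regret is bounded. ∎

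## Appendix D. Square-Root Lower Bounds

For GD we rescale $A$ and $y$ so that $\eta=1$. Then $y^t=x^t+\lambda^t\mathbf 1-\nu^t$, where $\nu^t\ge0$ and $\nu_i^tx_i^t=0$. The function $x\mapsto\langle x,y^{t+1}\rangle-\frac12\|x\|^2$ is $1$-strongly concave, is maximized over $\Delta_n$ at $x^{t+1}$, and equals $h(y^t)$ at $x^t$. Hence
$$h(y^{t+1})-h(y^t)\ge\tfrac12\|x^{t+1}-x^t\|^2. \tag{8}$$

### D.1 Proof of Lemma 9

Let $\sigma$ be the maximum in the statement. Let $U$ be the set of strategies played during $[s,t]$, and regard $z=x^t-x^s$ as a vector in $\mathbb R^U$.

*Step 1: if $i$ is played at a time $u\in[s,t]$, then $|(Ax^u)_i|=O(\sigma)$.*

For $u\in[s-1,t]$, put $\theta^u=\lambda^{u+1}-\lambda^u$. Then
$$Ax^u=(x^{u+1}-x^u)+\theta^u\mathbf 1-\nu^{u+1}+\nu^u .$$
Therefore $(Ax^u)_i\le\theta^u+\sigma$ when $x_i^u>0$, and $(Ax^u)_i\ge\theta^u-\sigma$ when $x_i^{u+1}>0$.

Averaging the first inequality against $x^u$ gives $\theta^u\ge-\sigma$. Averaging the second against $x^{u+1}$ gives $\theta^u\le\sigma+\langle x^{u+1}-x^u,Ax^u\rangle=O(\sigma)$. So if $x^u_i>0$ and $u\ge s$, then $(Ax^u)_i\le O(\sigma)$ and $(Ax^{u-1})_i\ge-2\sigma$. These two quantities differ by $O(\sigma)$, which proves the step.

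*Step 2: $\|z\|=O(\|A_Uz\|)$.*

We use Hoffman's (1952) bound: for a polyhedral cone $\mathcal P$ and a matrix $B$, there is $K$ such that $\mathrm{dist}(v,\mathcal P\cap\ker B)\le K\|Bv\|$ for all $v\in\mathcal P$. Apply it to $B=A_U$ and
$$\mathcal P=\Big\{v\in\mathbb R^U:\ \textstyle\sum_iv_i=0,\quad v_i\ge0\text{ if }x_i^s=0,\quad v_i\le0\text{ if }x^t_i=0\Big\}.$$
Only finitely many such pairs occur, so $K$ is uniform. Since $z\in\mathcal P$, there is $v\in\mathcal P\cap\ker A_U$ with $\|z-v\|\le K\|A_Uz\|$.

The restriction of $y^t-y^s$ to $U$ lies in the range of $A_U$, which is orthogonal to $v$ by skew-symmetry. Thus
$$\langle v,z\rangle=\langle v,\nu^t_U\rangle-\langle v,\nu^s_U\rangle\le0,$$
where the inequality uses the sign conditions in $\mathcal P$. It follows that $\|z\|^2\le\langle z-v,z\rangle\le K\|A_Uz\|\,\|z\|$.

*Step 3: $\|z\|=O(\sigma)$, by induction on $|U|$.*

Fix $i\in U$ and let $u$ be the first time in $[s,t]$ at which $i$ is played. If $u>s$, the window $[s,u-1]$ omits $i$, and induction gives $\|x^{u-1}-x^s\|=O(\sigma)$. In either case $\|x^u-x^s\|=O(\sigma)$, so Step 1 yields $|(Ax^s)_i|=O(\sigma)$.

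Using the last time at which $i$ is played gives $|(Ax^t)_i|=O(\sigma)$ in the same way. Hence $\|A_Uz\|=O(\sigma)$, and Step 2 completes the induction. ∎

### D.2 Proof of Theorem 10

**GD with an interior NE.** We allow a warm start. Here $p$ is interior, $Ap=0$, and the NEs are exactly the points of $\Delta_n\cap\ker A$. Suppose that $x^1$ is not an NE.

The dual iterates lie in $Y=y^1+\mathrm{range}(A)$, on which $\langle p,y\rangle$ is a constant $\beta$. For $y\in Y$ we have $0\le\Psi(y)-y_i\le(\Psi(y)-\beta)/p_i$ and $h(y)\ge\Psi(y)-\frac12$. So $h$ attains its minimum over $Y$ at some $y_*$. With $H(y)=h(y)-h(y_*)$, there is $K$ such that
$$\|y-y_*\|\le K(1+H(y))\qquad\text{for all }y\in Y. \tag{9}$$

At a minimizer, $\nabla h$ is orthogonal to $\mathrm{range}(A)$ and is therefore an NE. Thus $H(y^t)\ge H(y^1)>0$. Write $y^t-y_*=A\xi$ with $\|\xi\|=O(\|y^t-y_*\|)$. By convexity and (9),
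$$H(y^t)\le\langle x^t,A\xi\rangle=-\langle Ax^t,\xi\rangle\le\|Ax^t\|\cdot O(1+H(y^t)).$$
Hence there is $c>0$ with $\|Ax^t\|\ge c$ for all $t\ge1$.

Fix $T$, let $H_T=H(y^T)$, and put $L=\lceil5K(1+H_T)/c\rceil$. Consider $s\ge2$ with $s+L\le T$. By Lemma 9, there is a constant $\sigma_0>0$ with the following property. If $\|x^{u+1}-x^u\|<\sigma_0$ for all $u\in[s-1,s+L]$, then $\|Ax^u-Ax^s\|\le c/2$ for all $u\in[s,s+L]$. In that case
$$\|y^{s+L}-y^s\|\ge cL/2>2K(1+H_T),$$
which contradicts (9).

So any $L+2$ consecutive steps between times $1$ and $T$ include one of size at least $\sigma_0$. By (8),
$$H_T\ge\frac{\sigma_0^2}2\Big\lfloor\frac{T-1}{L+2}\Big\rfloor .$$
Since $L=O(1+H_T)$, we get $H_T=\Omega(\sqrt T)$. The regret bound follows from $\Psi\ge h$. If instead $x^1$ is an NE, the iterates are constant.

**The open set in (b).** Openness follows from continuity. Suppose that $x^1$ is an NE for every $x^0$. Taking $x^0=p$ gives $x^1=\mathbf 1/n$, so $A\mathbf 1=0$. For $x^0$ near $p$, we then have $x^1=\mathbf 1/n+Ax^0$. Thus $A^2x^0=0$, and so $Ax^0=0$ by skew-symmetry. Since these $x^0$ span $\mathbb R^n$, we conclude that $A=0$.

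**Reduction for a unique NE.** Lemma 5 with $C=[n]$ shows that FP and GD have regret $o(T)$. Their time averages therefore converge to $p$, and $y^t/t\to Ap$. Scores outside $R$ tend to $-\infty$, while $\Psi(y^t)\ge\langle p,y^t\rangle\ge0$.

After some time only $R$ is played, and the dynamics is a warm start on $A_R$, which has an interior NE. For GD, either the iterates are constant from then on, and so equal $p$, or the regret is $\Omega(\sqrt T)$. This completes (a).

**Fictitious Play.** Under either hypothesis, only $R$ is eventually played. Let $Q$ be a common denominator of the entries of $A$.

Suppose $i,j\in R$ have different rows. The function $x^0\mapsto(Ax^0)_i-(Ax^0)_j$ vanishes at $p$ but not on all of $\Delta_n$. For almost every $x^0$, its value therefore lies outside $\mathbb Z/Q$. Since $y^t-y^1\in\mathbb Z^n/Q$, there is $\rho>0$ with $|y_i^t-y_j^t|\ge\rho$ for all such pairs and all $t$.

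Call a maximal interval in which the played strategies have the same row a *phase*. During a phase with leader $i$, each step adds $Ae_i$ and $\Psi$ is constant. If some phase is infinite, then $Ae_i\le0$, so the strategies played in it are NEs.

Otherwise, each late phase ends when some $j\in R$ with $A_{ji}>0$ overtakes $i$, and this raises $\Psi$ by at least $\rho$. Since $\langle p,y^t\rangle\ge0$, we have $\Psi-y_j\le\Psi/p_j$. The phase thus lasts $O(1+\Psi)$ steps. Hence $T=O\big((1+\Psi(y^T))^2\big)$. ∎

## Appendix E. Equilibria and Odd Cycles

We use the following observation. If $A_Sp=0$ with $p>0$, then $f_{ij}=p_iA_{ij}p_j$ defines a circulation that is positive on every arc within $S$. Every such arc therefore lies on a directed cycle within $S$, and every weak component of $S$ is strongly connected.

### E.1 Proof of Proposition 2

An interior NE is a positive solution of $x_{i+2}=(a_i/a_{i+1})x_i$. One exists if and only if these ratios multiply to $1$ along each orbit of $i\mapsto i+2$. This is automatic for odd $n$, and it is the balance condition for even $n$.

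In the unbalanced case, $R$ is a proper subset of the cycle, so it induces an acyclic graph. The observation gives $A_R=0$. ∎

### E.2 Proof of Theorem 11

If every subgame is drawn, Theorem 6 gives (i). Otherwise, the equilibrium support of some subgame induces a nonzero subgame with an interior NE, and Theorem 10(b) gives (ii). The two cases are mutually exclusive.

**No odd cycle.** Suppose some subgame is not drawn. By the observation, there is a strongly connected set $S$, with $s>1$ vertices and $e$ arcs, and a vector $p>0$ with $A_Sp=0$.

A strongly connected digraph without odd directed cycles is bipartite. The restriction of $p$ to either side is then itself a kernel vector of $A_S$. We may therefore normalize one fixed coordinate of $p$ on each side to be $1$.

The weights within $S$ are $A_{ij}=f_{ij}/(p_ip_j)$. Here $f$ lies in the space of circulations, which has dimension $e-s+1$, and $p$ has $s-2$ free coordinates. So these $e$ weights lie in a smooth image of an open subset of $\mathbb R^{e-1}$, which has measure zero. There are only finitely many sets $S$.

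**An odd cycle.** Let $S$ be the vertex set of an odd directed cycle. Give the arcs of the cycle weight $1$, and temporarily give all other arcs within $S$ weight $0$. The kernel of $A_S$ is then spanned by $\mathbf 1$.

Every nearby skew-symmetric matrix has rank at least $|S|-1$ and is singular, because its order is odd. Its kernel is therefore spanned by a vector near $\mathbf 1$. This yields a nonempty open set of positive weightings for which $A_S\ne0$ has an interior NE. ∎

## Appendix F. Proof of Theorem 12

The upper bounds in the unbalanced case follow from Proposition 2 and Theorems 6 and 8. The lower bound for GD is Theorem 10(b). Three claims remain.

**Square-root upper bounds.** Every proper subgame of an RPS matrix is acyclic. By (F1), (F2), and (F4), each lap raises the record by at most $b=2n(\delta+a)$, and so do the steps after the last lap. By (4), there are at most $2aT/\Gamma$ laps. Choosing $\Gamma=2\delta+\sqrt{2abT}$ gives
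$$G\le\Gamma+a+b\,(1+2aT/\Gamma)\le2b+2\sqrt{2abT}.$$
Proposition 4 now gives the bounds for all three algorithms.

**Setup for the FP lower bounds.** For $i\ne j$, the difference between rows $i$ and $j$ is positive in column $i-1$ and negative in column $j-1$. So $y^1_i-y_j^1$ is a nonconstant affine function of $x^0$. The increments $y^t-y^1$ lie in a fixed countable set. Hence, for almost every $x^0$, no tie ever occurs.

Playing $i$ raises only the score of $i+1$, so the leader passes from $i$ to $i+1$ forever. Number the phases so that phase $k$ plays strategy $k$ modulo $n$. Let $\tau_k$ be its length and $E_k$ the value of $\Psi$ during it. As there are no ties, $E_{k+1}>E_k$.

**FP in the unbalanced case.** At time $t$ every deficit is at most $2at$, so a phase starting then has length $O(t)$. Thus $\Omega(\log T)$ phases occur by time $T$. Any $n$ consecutive phases include a play outside $R$. By (1),
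$$\Psi(y^{T+1})\ge\langle p,y^{T+1}\rangle=\Omega(\log T).$$

**FP in the balanced case.** Let $k$ be large. Strategy $k+1$ has score $E_{k+1-n}$ in phase $k+1-n$. It is lowered in phase $k+2-n$ and is then unchanged until phase $k$, which raises it to $E_{k+1}$. Hence
$$a_k\tau_k=a_{k+1}\tau_{k+2-n}+E_{k+1}-E_{k+1-n}.$$
The interior NE satisfies $a_kp_k=a_{k+1}p_{k+2}$. Dividing by this quantity gives
$$\frac{\tau_k}{p_k}-\frac{\tau_{k-(n-2)}}{p_{k-(n-2)}}=\frac{E_{k+1}-E_{k+1-n}}{a_kp_k}>0 .$$
Sum this identity over the $n$ indices $k,\ k-(n-2),\ \dots,\ k-(n-1)(n-2)$. The left side telescopes, and we obtain
$$0<\frac{\tau_k-\tau_{k-n(n-2)}}{p_k}\le\frac{n\,(E_{k+1}-E_{k-n^2})}{\min_ia_ip_i}.$$
The numerator $\tau_k-\tau_{k-n(n-2)}$ is a positive integer, so it is at least $1$. Thus $\Psi$ grows by at least a fixed constant over every $n^2+1$ phases, even if individual increments are very small.

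Finally, $\langle p,y^t\rangle=0$ gives $\tau_k\le1+E_k/(a_kp_{k+1})$. Therefore $T=O\big((1+\Psi(y^T))^2\big)$, and $\mathrm{Reg}(T)=\Omega(\sqrt T)$. ∎
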